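\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\SExt}{SExt}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\QD}[2]{D(#1\,\|\,#2)}

\title{Distance from complete positivity \\ and quantum separability under tensor powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
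\maketitle

\begin{abstract}
The trace distance from $n$ copies of an entangled state to the separable states tends to~$1$. We ask what happens for completely positive distributions (mixtures of i.i.d.\ pairs), the classical counterpart of separable states proposed by B\u{a}descu and O'Donnell. For a symmetric distribution $p$, we prove that the distance of $p^{\otimes n}$ from complete positivity tends to exactly $1/k$, where $k$ is the greatest length of an exchangeable sequence extending $p$. We also find the exponential rate of convergence.

The same law holds for quantum states, with entanglement as the case $k=1$. It follows from a quantum Sanov theorem whose exponent is a staircase function of the permitted error, with steps at $\frac12,\frac23,\frac34,\dots$. We further show that completely positive semidefinite distributions approach the largest possible distance, $\frac12$, from complete positivity, and that for three or more parties the limits are governed by hypergraph Tur\'an densities.
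\end{abstract}

\section{Introduction}

A distribution on $[d]\times[d]$ is \emph{completely positive} (CP) if it can be sampled by choosing a distribution on $[d]$ at random and then drawing from it twice, independently. B\u{a}descu and O'Donnell~\cite{BO19} proposed the total variation distance from the CP distributions as a classical model for the trace distance from the separable quantum states, and proved parallel lower bounds for the two testing problems.

A basic feature of the quantum distance is that it can be amplified. However weakly entangled $\varrho$ is, the distance of $\varrho^{\otimes n}$ from the separable states tends to~$1$~\cite{BS10,BP10}. A tester that groups its copies into long blocks therefore faces an almost maximally far instance. We consider the corresponding classical question:
\begin{quote}
Let $p$ be a symmetric distribution on $[d]\times[d]$, and regard $n$ independent samples from $p$ as one sample from $[d]^n\times[d]^n$. How far is $p^{\otimes n}$ from being completely positive when $n$ is large?
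\end{quote}

The limit turns out to be one of the numbers $\frac12,\frac13,\frac14,\dots$ or $0$. Suppose that $p$ is the law of two terms of an exchangeable sequence of length $k$, but of no such sequence of length $k+1$. We show (Theorem~\ref{thm:classical}) that the distance equals
\[
\frac1k-e^{-nE-O(\log n)},
\]
where $E>0$ is the least value of $\KL{q}{p}$ over the distributions $q$ that do extend to length $k+1$. The upper bound $1/k$ is the finite de Finetti theorem of Diaconis and Freedman~\cite{DF80}. Their bound is known to be sharp in the worst case; our result says that on tensor powers it is sharp for \emph{every} distribution. For the hard instances of~\cite{BO19}, no number of copies increases the distance by more than a factor of about~$2$.

The classical and quantum behaviors are cases of one law. Let $\varrho$ be a bipartite state that is invariant under exchanging the parties. We prove that the distance from $\varrho^{\otimes n}$ to the mixtures of states $\sigma\otimes\sigma$ tends to $1/k$, where $k$ is now the greatest number of parties in a \emph{fully separable} exchangeable extension of $\varrho$ (Corollary~\ref{cor:quantum}). The entangled states are those with $k=1$. In this sense entanglement is the first level of a hierarchy whose other levels all occur classically.

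We derive this from a sharper statement (Theorem~\ref{thm:sanov}). Consider tests that accept each $\sigma\otimes\sigma$ with probability at most $\beta$, where $\sigma$ may be entangled across the $n$ copies. We give a single-copy formula for the best exponential rate at which the probability of rejecting $\varrho^{\otimes n}$ can decay. The rate is constant on each of the intervals $(0,\frac12),(\frac12,\frac23),(\frac23,\frac34),\dots$ of values of $\beta$, and the $j$th interval detects the failure to extend to $j+1$ parties.

There are two further results. First, the cut witnesses of~\cite{BO19}, applied to all tensor powers, detect exactly the failure of positive semidefiniteness, and they can miss the whole distance. Indeed, performing one real measurement on both halves of a maximally entangled state can produce a distribution at distance $\frac12-o(1)$ from complete positivity (Theorem~\ref{thm:cpsd}). This determines the largest total variation gap between the completely positive semidefinite cone and the CP cone. Second, for three or more parties the limits are no longer confined to reciprocals of integers (Theorem~\ref{thm:turan}). For instance, the infimum of the limit over exchangeable triples with no exchangeable extension to length $4$ is one minus the Tur\'an density of the tetrahedron.

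\subsection{Previous work}

Amplification for entangled states is due to Beigi and Shor~\cite{BS10}, following Brand\~ao and Plenio~\cite{BP10}. We use their idea of combining the quantum de Finetti theorem with local tomography, applying it to many parties at once so that Tur\'an's theorem can be brought in.

Lami, Berta and Regula~\cite{LBR24} proved that the Sanov exponent for testing $\varrho^{\otimes n}$ against separable states is the minimum of $\QD{\tau}{\varrho}$ over separable $\tau$; see also~\cite{Lam25}. That quantity is the first step of our staircase. Their general theorem does not cover our problem. Mixtures of states $\sigma\otimes\sigma$ satisfy the five axioms of~\cite{BP10}, but the theorem needs a sixth, and its conclusion (a positive exponent at small $\beta$ for every state outside the set) is false here. Exponents that vary in steps are familiar for mixed sources, see e.g.~\cite{KY26}, where the positions of the steps come from prescribed mixture weights. In our problem no weights are prescribed.

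On the classical side, the Motzkin--Straus theorem~\cite{MS65} is a standard source of copositive matrices~\cite{dKP02}. Wang, Budkuley, Bogdanov and Jaggi~\cite{WBBJ19} proved a generalized Plotkin bound: a code whose pairwise joint types stay away from the CP distributions has bounded size. Lemma~\ref{lem:graph} rests on the same link between codes and couplings. Jayram and Vondr\'ak~\cite{JV14} studied the graphs on which a given distribution can be realized as the marginal of every edge, a notion that reappears in Section~\ref{sec:many}. Completely positive semidefinite matrices that are not CP were exhibited in~\cite{FGP15,LP15}. To our knowledge, neither the limiting distance of tensor powers nor the largest total variation gap between these two cones has been determined before.

\subsection{Outline}

Section~\ref{sec:prelim} gives definitions and states the standard results that we use. Section~\ref{sec:classical} treats distributions, and ends with cuts and completely positive semidefinite matrices. Section~\ref{sec:quantum} proves the quantum theorem and then turns to more than two parties.

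\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. We use the conventions $1/\infty=0$ and $e^{-\infty}=0$.

\subsection{Completely positive distributions}

We identify a distribution $p$ on $[d]^2$ with its matrix of probabilities, and call it \emph{symmetric} if the matrix is. Let $\delta(p)$ be the total variation distance from $p$ to the CP distributions on the same set. For $w:[d]^2\to[0,1]$, let $\lambda(w)$ be the maximum of $u^{\mathsf T}wu$ over distributions $u$ on $[d]$. The minimax theorem gives
\begin{equation}\label{eq:dual}
\delta(p)=\max_{w:[d]^2\to[0,1]}\bigl(\langle w,p\rangle-\lambda(w)\bigr).
\end{equation}
A graph is identified with its set of ordered adjacent pairs, and with the indicator of that set.

\begin{theorem}[Motzkin--Straus~\cite{MS65}]\label{thm:ms}
If $G$ is a loopless graph with no clique on $j+1$ vertices, then $\lambda(G)\le1-1/j$. In particular (Tur\'an's theorem), if $G$ has $N$ vertices, then it has at most $(1-1/j)N^2$ ordered adjacent pairs.
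\end{theorem}

\begin{definition}
For $k\ge2$, we write $p\in\Ext_k$ if $p$ is the law of $(X_1,X_2)$ for some exchangeable sequence $(X_1,\dots,X_k)$. For symmetric $p$, let $\kappa(p)=\sup\{k:p\in\Ext_k\}\ge2$.
\end{definition}

Over a fixed alphabet, the sets $\Ext_k$ are compact, convex and decreasing in $k$. Taking independent copies of the extension shows that $p\in\Ext_k$ implies $p^{\otimes n}\in\Ext_k$.

\begin{proposition}[Diaconis--Freedman~\cite{DF80}]\label{prop:df}
If $p\in\Ext_k$, then $\lambda(w)\ge(1-1/k)\langle w,p\rangle$ for every $w:[d]^2\to[0,1]$. Hence $\delta(p)\le1/k$.
\end{proposition}
\begin{proof}
Draw the extension, and draw $s,t\in[k]$ uniformly and independently. The law of $(X_s,X_t)$ is CP, and conditioned on $s\ne t$ it equals $p$.
\end{proof}

It follows that $\kappa(p)=\infty$ if and only if $p$ is CP, and that $\delta(p)\le\frac12$ for all symmetric $p$.

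\subsection{Quantum states and separable extensions}

An $N$-party state is a state on $(\CC^d)^{\otimes N}$. It is \emph{fully separable} if it is a mixture of states $\sigma_1\otimes\dots\otimes\sigma_N$, and an \emph{i.i.d.\ mixture} if it is a mixture of states $\sigma^{\otimes N}$. It is \emph{exchangeable} if it is invariant under conjugation by permutations of the parties. For a tuple $s$ of distinct parties, $\xi_s$ denotes the marginal of $\xi$ on $s$, in that order.

If $\varrho$ has $m$ parties, we regard $\varrho^{\otimes n}$ as an $m$-party state of local dimension $d^n$. We picture its registers as an array whose $m$ \emph{rows} are the parties and whose $n$ \emph{columns} are the copies. Let $\delta(\varrho)$ be the least value of $\frac12\|\varrho-\omega\|_1$ over i.i.d.\ mixtures $\omega$. Discarding a column preserves i.i.d.\ mixtures, so $\delta(\varrho^{\otimes n})$ is nondecreasing in $n$. We denote its limit by $\delta_\infty(\varrho)$.

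\begin{definition}
For $k\ge2$, let $\SExt_k$ be the set of two-party marginals of fully separable exchangeable $k$-party states. Let $\SExt_1$ be the set of all exchangeable two-party states. For $\varrho\in\SExt_1$, let $\kappa(\varrho)=\sup\{k:\varrho\in\SExt_k\}$.
\end{definition}

These sets are again compact, convex, decreasing and closed under tensor powers. Note that $\kappa(\varrho)=1$ if and only if $\varrho$ is entangled. Measuring every party in the standard basis shows that, for diagonal states, $\delta$ and $\kappa$ agree with their classical versions.

\begin{proposition}\label{prop:sample}
If $\xi$ is a fully separable $N$-party state and $m\le N$, then some $m$-party i.i.d.\ mixture $\omega$ satisfies $\omega\ge N^{-m}\sum_s\xi_s$, where $s$ ranges over $m$-tuples of distinct parties. In particular, if $\tau\in\SExt_k$, then for each $n$ some i.i.d.\ mixture satisfies $\omega\ge(1-1/k)\tau^{\otimes n}$.
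\end{proposition}
\begin{proof}
Write $\xi=\Ex[\sigma_1\otimes\dots\otimes\sigma_N]$ and expand $\omega=\Ex[(\frac1N\sum_i\sigma_i)^{\otimes m}]$.
\end{proof}

We will combine this with the fact that $\omega\ge c\varrho$ implies $\frac12\|\varrho-\omega\|_1\le1-c$.

\subsection{The hypothesis testing framework}

A \emph{test} is an operator $0\le T\le I$; it accepts the state $\omega$ with probability $\tr(T\omega)$. For a two-party state $\varrho$ and $0<\beta<1$, define
\[
\alpha_n(\varrho,\beta)=\min\bigl\{1-\tr(T\varrho^{\otimes n}) : \tr(T(\sigma\otimes\sigma))\le\beta\text{ for all states $\sigma$ on }(\CC^d)^{\otimes n}\bigr\},
\]
the minimum being over tests. Let $\QD{\tau}{\varrho}=\tr\tau(\log\tau-\log\varrho)$ be the quantum relative entropy. It is convex and lower semicontinuous in $\tau$, and vanishes only at $\tau=\varrho$. We use four standard facts.

\begin{enumerate}
\item[(F1)] \emph{Types}~\cite[Chapter 11]{CT06}. Let $\hat f$ be the empirical distribution of $b$ independent samples from a distribution $f$ on $v$ points. Then $\Pr[\KL{\hat f}{f}>r]\le(b+1)^ve^{-br}$. If $g$ is a distribution whose probabilities are multiples of $1/b$, then $\Pr[\hat f=g]\ge(b+1)^{-v}e^{-b\KL{g}{f}}$.

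\item[(F2)] \emph{Information projection}~\cite{Csi75}. Suppose $q_*$ minimizes $\KL{\cdot}{p}$ over a compact convex set of distributions, with minimum $E<\infty$. Then every $q$ in the set with $\supp q\subseteq\supp p$ satisfies $\sum_zq(z)\log\frac{q_*(z)}{p(z)}\ge E$.

\item[(F3)] \emph{Strong converse}~\cite{ON00}. If $\QD{\tau}{\varrho}<\infty$ and tests $S_n$ satisfy $\liminf_n\tr(S_n\tau^{\otimes n})>0$, then $\tr(S_n\varrho^{\otimes n})\ge e^{-n\QD{\tau}{\varrho}-o(n)}$.

\item[(F4)] \emph{Quantum de Finetti theorem} (see~\cite{CFS02}). Let $\cH$ be finite-dimensional. If $\omega^{(t)}$, $t\ge1$, are permutation-invariant states on $\cH^{\otimes t}$, each a marginal of the next, then there is a unique probability measure $\mu$ on the states of $\cH$ with $\omega^{(t)}=\int\tau^{\otimes t}\,d\mu(\tau)$ for all $t$.
\end{enumerate}

\section{Amplifying the distance from complete positivity}\label{sec:classical}

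Fix a symmetric distribution $p$ on $[d]^2$ that is not CP, and set
\[
k=\kappa(p),\qquad E=\min_{q\in\Ext_{k+1}}\KL{q}{p}.
\]
Since $p$ lies outside the compact set $\Ext_{k+1}$, we have $0<E\le\infty$.

\begin{theorem}\label{thm:classical}
There is a constant $C=C(p)$ such that, for all $n\ge1$,
\[
(n+1)^{-C}e^{-nE}\;\le\;\frac1k-\delta(p^{\otimes n})\;\le\;e^{-nE}.
\]
In particular, $\delta_\infty(p)=1/\kappa(p)$.
\end{theorem}

The witnesses in~\cite{BO19} are cuts, that is, bipartite graphs carrying more than half of the mass. Ours are graphs without large cliques that carry nearly all of it.

\begin{lemma}\label{lem:graph}
There is a loopless graph $G$ on $[d]^n$ with no clique on $k+1$ vertices such that $p^{\otimes n}(G)\ge1-e^{-nE}$.
\end{lemma}
\begin{proof}
Let $q_*\in\Ext_{k+1}$ attain $E$, and let
\[
G=\{(x,y):p^{\otimes n}(x,y)>e^{-nE}q_*^{\otimes n}(x,y)\}.
\]
This relation is symmetric, and its complement has mass at most $e^{-nE}$ under $p^{\otimes n}$.

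Suppose that strings $x^1,\dots,x^{k+1}$, not necessarily distinct, satisfy $(x^s,x^t)\in G$ for all $s\ne t$. Choose a uniformly random $i\in[n]$ and list $x^1_i,\dots,x^{k+1}_i$ in uniformly random order. The list is exchangeable, so the law $q$ of its first two terms lies in $\Ext_{k+1}$. All pairs in $G$ have positive probability under $p^{\otimes n}$, so $\supp q\subseteq\supp p$. This is already a contradiction if $E=\infty$. If $E<\infty$, then
\[
\sum_zq(z)\log\frac{q_*(z)}{p(z)}
=\frac1{k(k+1)}\sum_{s\ne t}\frac1n\log\frac{q_*^{\otimes n}(x^s,x^t)}{p^{\otimes n}(x^s,x^t)}<E,
\]
contradicting (F2). This excludes both loops and cliques on $k+1$ vertices.
\end{proof}

For the other inequality, we show that Proposition~\ref{prop:df} improves as soon as a small part of the distribution extends further.

\begin{lemma}\label{lem:part}
Let $P\in\Ext_k$ and $Q\in\Ext_{k+1}$, and suppose that $\theta Q\le P$ entrywise, where $0<\theta\le1$. Then $\delta(P)\le\frac1k-\frac{\theta}{2k^3}$.
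\end{lemma}
\begin{proof}
Let $w$ attain the maximum in~\eqref{eq:dual} for $P$, and put $a=\langle1-w,P\rangle$. Proposition~\ref{prop:df} applied to $P$ gives $\delta(P)\le(1-a)/k$, which suffices if $a\ge\theta/(2k^2)$. Otherwise $\langle1-w,Q\rangle\le a/\theta<1/(2k^2)$, and the same proposition applied to $Q$ gives
\[
\delta(P)\le1-\lambda(w)\le1-\frac{k}{k+1}\Bigl(1-\frac1{2k^2}\Bigr)=\frac1k-\frac1{2k(k+1)}.
\]
This also suffices, because $k(k+1)\le k^3$ for $k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Taking $w$ in~\eqref{eq:dual} to be the graph of Lemma~\ref{lem:graph} and using Theorem~\ref{thm:ms}, we get $\delta(p^{\otimes n})\ge1/k-e^{-nE}$. If $E=\infty$, the other inequality is Proposition~\ref{prop:df}.

Assume $E<\infty$. Let $q_*$ attain $E$, and let $\xi$ be an exchangeable distribution on $[d]^{k+1}$ extending it. Round each number $n\xi(z)$ up or down to an integer so that the total remains $n$, and form a $(k+1)\times n$ array in which the column $z$ occurs that many times. Let $q_{st}$ be the joint empirical distribution of rows $s\ne t$. Then $\supp q_{st}\subseteq\supp q_*$ and $\|q_{st}-q_*\|_1=O(1/n)$. On distributions supported in $\supp q_*$, the function $\KL{\cdot}{p}$ is bounded, and it is Lipschitz near $q_*$. Hence $\KL{q_{st}}{p}\le E+C'/n$ for all $n$, with $C'$ depending only on $p$.

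Permute the rows and the columns of the array uniformly at random, and let $Q$ be the law of the first two rows. Then $Q\in\Ext_{k+1}$. Moreover, $Q$ is the average over $s\ne t$ of the uniform distribution on the pairs of strings with joint empirical distribution $q_{st}$. On each such set of pairs $p^{\otimes n}$ is constant, and by (F1) the set has mass at least $\theta=(n+1)^{-d^2}e^{-nE-C'}$. Thus $\theta Q\le p^{\otimes n}$, and Lemma~\ref{lem:part} completes the proof.
\end{proof}

\begin{example}
The hard instances of~\cite{BO19} are $p(i,j)=(1-\eps x_ix_j)/d^2$, where $x\in\{\pm1\}^d$ is balanced and $0<\eps\le1$. They have $\delta(p)=\eps/2$. In an extension to length $k$, the sum of the $k$ signs has second moment $k-k(k-1)\eps$. This is at least $0$, and at least $1$ if $k$ is odd, so $\eps\le1/(k-1)$ for even $k$ and $\eps\le1/k$ for odd $k$. Conversely, for even $k$ and $\eps\le1/(k-1)$, we obtain an extension by mixing a random balanced sign vector with independent uniform signs, and replacing each sign by a random element of $[d]$ with that sign. So $\kappa(p)$ is the largest even integer not exceeding $1+1/\eps$, and $\delta_\infty(p)=\eps+O(\eps^2)$.
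\end{example}

\subsection{Distributions that pass every cut test}

A cut $x\in\{\pm1\}^d$ has weight $\frac12-\frac12x^{\mathsf T}px$ under $p$, and weight above $\frac12$ certifies that $p$ is not CP~\cite{BO19}. A central limit argument, as in Witsenhausen~\cite{Wit75}, identifies what cuts detect on tensor powers.

\begin{proposition}
Let $p$ be symmetric. Some tensor power of $p$ has a cut of weight above $\frac12$ if and only if $p$ is not positive semidefinite.
\end{proposition}
\begin{proof}
Tensor powers of a positive semidefinite matrix are positive semidefinite, which gives one direction. For the other, take a real function $f$ with $\Ex[f(X)f(Y)]<0$, where $(X,Y)\sim p$. Centering $f$ preserves this inequality. The pair $n^{-1/2}(\sum_if(X_i),\sum_if(Y_i))$ then converges to a centered Gaussian pair with correlation $r<0$. Cutting by the sign of the sum gives weight tending to $\frac12-\frac1\pi\arcsin r>\frac12$.
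\end{proof}

A distribution is \emph{completely positive semidefinite} if $p(i,j)=\tr(A_iA_j)$ for some positive semidefinite matrices $A_i$. Diagonal $A_i$ give exactly the CP distributions. In general $p$ is a Gram matrix, so it passes every cut test on every tensor power. Nevertheless, it can be as far from CP as symmetry allows.

\begin{theorem}\label{thm:cpsd}
The supremum of $\delta(p)$ over completely positive semidefinite distributions on finite alphabets is $\frac12$.
\end{theorem}
\begin{proof}
The upper bound holds for all symmetric $p$. For the lower bound we repeat the experiment in Bell's original inequality~\cite{Bel64}, keeping the same measurement angle in every repetition.

Fix $L\ge3$ and $n\ge1$. For $x\in[L]$, let $\phi_x=\pi x/(4L)$, and let $u_{x,0},u_{x,1}$ be the standard basis of $\mathbb{R}^2$ rotated by $\phi_x$. For $a\in\{0,1\}^n$, put $v_{x,a}=u_{x,a_1}\otimes\dots\otimes u_{x,a_n}$. On the alphabet $[L]\times\{0,1\}^n$, define
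\[
p\bigl((x,a),(y,b)\bigr)=\frac{\langle v_{x,a},v_{y,b}\rangle^2}{L^22^n}.
\]
This is completely positive semidefinite, with $A_{x,a}$ proportional to $v_{x,a}v_{x,a}^{\mathsf T}$. (It is the result of applying the measurement $\{v_{x,a}v_{x,a}^{\mathsf T}/L\}$ to both halves of $n$ EPR pairs.) Under $p$, the variables $x,y,a$ are independent and uniform, and $b$ is obtained from $a$ by flipping each bit independently with probability $s_{xy}=\sin^2(\phi_x-\phi_y)$.

Let $\Delta$ denote relative Hamming distance and let $\gamma=1/(9L^2)$. Define a graph $G$ by joining $(x,a)$ to $(y,b)$ when $x\ne y$ and $|\Delta(a,b)-s_{xy}|\le\gamma$. By Hoeffding's inequality,
\[
p(G)\ge1-1/L-2e^{-2n\gamma^2}.
\]
Suppose that $(x,a),(y,b),(z,c)$ form a triangle, with $x<y<z$. The triangle inequality for $\Delta$ gives $s_{xz}-s_{xy}-s_{yz}\le3\gamma$. On the other hand, the angles $\psi=\phi_y-\phi_x$ and $\psi'=\phi_z-\phi_y$ are at least $\pi/(4L)$ and have sum less than $\pi/4$. Therefore
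\[
s_{xz}-s_{xy}-s_{yz}=2\sin\psi\,\sin\psi'\,\cos(\psi+\psi')\ge2\cdot\frac1{(2L)^2}\cdot\frac1{\sqrt2}>3\gamma.
\]
So $G$ is triangle-free, and~\eqref{eq:dual} and Theorem~\ref{thm:ms} give $\delta(p)\ge p(G)-\frac12$. Take $n=L^5$ and let $L\to\infty$.
\end{proof}

\section{Amplifying the distance for quantum states}\label{sec:quantum}

For an exchangeable two-party state $\varrho$, let
\[
E_j(\varrho)=\min_{\tau\in\SExt_j}\QD{\tau}{\varrho}\in[0,\infty].
\]
These numbers are nondecreasing in $j$, and $E_j(\varrho)=0$ if and only if $j\le\kappa(\varrho)$.

\begin{theorem}\label{thm:sanov}
Let $\varrho$ be an exchangeable two-party state and let $j\ge1$ be an integer. If $1-\frac1j<\beta<1-\frac1{j+1}$, then
\[
\lim_{n\to\infty}-\frac1n\log\alpha_n(\varrho,\beta)=E_{j+1}(\varrho).
\]
\end{theorem}

A state that is entangled across columns has no joint type, so the proof of Lemma~\ref{lem:graph} does not carry over. We use the following substitute. Let $\omega_n$ be states on $\cH^{\otimes n}$, with $n$ ranging over an infinite set, and let $\omega_n^{(t)}$ be the average of the marginals of $\omega_n$ on ordered $t$-tuples of distinct columns. We say that $(\omega_n)$ has \emph{limit law} $\mu$ if
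\[
\omega_n^{(t)}\longrightarrow\int\tau^{\otimes t}\,d\mu(\tau)\qquad\text{for every }t.
\]
By a diagonal argument and (F4), every sequence has a subsequence with a limit law, and a sequence has at most one limit law.

The proof rests on two lemmas. The first says that the limit law controls how well $\omega_n$ can imitate $\varrho^{\otimes n}$. For $R>0$, let
\[
B_R=\{\tau:\QD{\tau}{\varrho}\le R\},\qquad
\beta_n^R(\omega)=\min\{\tr(T\omega):T\text{ a test},\ \tr(T\varrho^{\otimes n})\ge1-e^{-nR}\}.
\]

\begin{lemma}\label{lem:test}
Let $\varrho$ be any state on $\cH$ and let $R>0$. If $(\omega_n)$ has limit law $\mu$, then $\limsup_n\beta_n^R(\omega_n)\le\mu(B_R)$.
\end{lemma}

The second constrains the limit laws of i.i.d.\ mixtures. We state it for $m$ parties, so that $\cH=(\CC^d)^{\otimes m}$.

\begin{lemma}\label{lem:array}
Let $\omega_n$ be $m$-party i.i.d.\ mixtures of local dimension $d^n$, with limit law $\mu$. For every $N\ge m$ there is a random $N$-party state $\xi$ of local dimension $d$ such that
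\begin{enumerate}
\item[(i)] for each $m$-tuple $s$ of distinct parties, the random state $\xi_s$ has law $\mu$;
\item[(ii)] $\xi$ is fully separable with probability $1$.
\end{enumerate}
\end{lemma}

We first deduce the theorem from the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:sanov}]
Write $E=E_{j+1}(\varrho)$. To bound the exponent from above we may assume $E<\infty$. Let $\tau\in\SExt_{j+1}$ attain $E$, and let $T_n$ attain $\alpha_n(\varrho,\beta)$. By Proposition~\ref{prop:sample},
\[
\tr(T_n\tau^{\otimes n})\le\frac{j+1}{j}\,\beta<1.
\]
Applying (F3) to $I-T_n$ gives $\alpha_n(\varrho,\beta)\ge e^{-nE-o(n)}$.

To bound the exponent from below we may assume $E>0$. Fix $0<R<E$, and let $\omega_n$ maximize $\beta_n^R$ over i.i.d.\ mixtures. By the minimax theorem, a single test accepts $\varrho^{\otimes n}$ with probability at least $1-e^{-nR}$ and accepts every i.i.d.\ mixture with probability at most $\beta_n^R(\omega_n)$. It therefore suffices to prove
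\begin{equation}\label{eq:goal}
\limsup_n\beta_n^R(\omega_n)\le1-1/j,
\end{equation}
since then $\alpha_n(\varrho,\beta)\le e^{-nR}$ for all large $n$.

Pass to a subsequence that attains this upper limit and has a limit law $\mu$. Take the random $N$-party state $\xi$ of Lemma~\ref{lem:array}, and form a random graph on $[N]$ by joining distinct $s,t$ when $\xi_{st}\in B_R$. The order of $s$ and $t$ is irrelevant because $\varrho$ is exchangeable.

Almost surely, this graph has no clique on $j+1$ vertices. Indeed, the marginal of $\xi$ on such a clique, averaged over all orderings of its parties, would be fully separable and exchangeable. Its two-party marginal would lie in $\SExt_{j+1}$, and also in the convex set $B_R$. This is impossible because $R<E$.

Each pair is adjacent with probability $\mu(B_R)$. Taking expectations in Tur\'an's theorem gives
\[
N(N-1)\,\mu(B_R)\le(1-1/j)N^2.
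\]
Letting $N\to\infty$ and applying Lemma~\ref{lem:test} proves~\eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:quantum}
Every exchangeable two-party state $\varrho$ satisfies $\delta_\infty(\varrho)=1/\kappa(\varrho)$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:sample} gives $\delta(\varrho^{\otimes n})\le1/k$ for every finite $k\le\kappa(\varrho)$. Suppose that $k=\kappa(\varrho)$ is finite. Then $E_{k+1}(\varrho)>0$, so $\alpha_n(\varrho,\beta)\to0$ for every $\beta$ slightly above $1-1/k$. Since $\delta(\varrho^{\otimes n})\ge1-\alpha_n(\varrho,\beta)-\beta$, we obtain $\delta_\infty(\varrho)\ge1/k$.
\end{proof}

\begin{example}
Full separability cannot be dropped from the definition of $\kappa$, even for separable $\varrho$. Let $d\ge2$, let $F$ be the swap operator, and let $\varrho$ be the unique $U\otimes U$-invariant state with $\tr(F\varrho)=0$. Giving $d$ parties the vectors of a Haar-random orthonormal basis shows that $\varrho\in\SExt_d$. Since $\tr(F(\sigma\otimes\sigma'))=\tr(\sigma\sigma')$, any fully separable extension is a mixture of products of pairwise orthogonal states. Hence $\kappa(\varrho)=d$ and $\delta_\infty(\varrho)=1/d$.

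However, $\varrho$ has an entangled exchangeable extension to $d^2$ parties. Split them at random into $d$ groups of size $d$, and give each group the totally antisymmetric state. The two-party marginal is $U\otimes U$-invariant, and its swap expectation is $-\frac1{d+1}+\frac d{d+1}\cdot\frac1d=0$.
\end{example}

We now prove the two lemmas. The measurement in the first proof is Hayashi's~\cite{Hay01}; we include its short analysis.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Fix a block length $\ell$ and a number $R'>R$. The operators on $\cH^{\otimes\ell}$ that commute with all permutations of the factors form a $*$-algebra $\mathcal A$ of dimension at most $(\ell+1)^{(\dim\cH)^2}$. Choose a maximal commutative $*$-subalgebra of $\mathcal A$ containing $\varrho^{\otimes\ell}$. Its minimal projections $P_1,\dots,P_v$ form a measurement, with $v\le\dim\mathcal A$. Let $f_\tau$ be the outcome distribution of this measurement on $\tau^{\otimes\ell}$.

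The state $\tau'=\sum_iP_i\tau^{\otimes\ell}P_i$ lies in $\mathcal A$ and commutes with every $P_i$. By maximality it is a linear combination of the $P_i$, as is $\varrho^{\otimes\ell}$. Hence
\begin{equation}\label{eq:pinch}
\KL{f_\tau}{f_\varrho}=\QD{\tau'}{\varrho^{\otimes\ell}}
=\ell\QD{\tau}{\varrho}-\QD{\tau^{\otimes\ell}}{\tau'}\ge\ell\QD{\tau}{\varrho}-\log v,
\end{equation}
where the last step uses the pinching inequality $\tau^{\otimes\ell}\le v\tau'$. If $\QD{\tau}{\varrho}=\infty$, both sides are infinite, because the projection onto the kernel of $\varrho^{\otimes\ell}$ is a sum of some of the $P_i$.

Consider the following test. Permute the $n$ columns at random, measure each of the first $b=\lfloor n/\ell\rfloor$ blocks of $\ell$ columns, and accept if the empirical distribution $\hat f$ of the outcomes satisfies $\KL{\hat f}{f_\varrho}\le\ell R'$. By (F1), the test rejects $\varrho^{\otimes n}$ with probability at most $(b+1)^ve^{-b\ell R'}$, which is below $e^{-nR}$ for large $n$.

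On the input $\omega_n$ the outcomes are exchangeable, and for fixed $t$ the law of the first $t$ outcomes tends to $\int f_\tau^{\otimes t}\,d\mu$. This law differs from $\Ex[\hat f^{\otimes t}]$ by $O(t^2/b)$, the difference between sampling with and without replacement. Thus all moments of $\hat f$ converge, and $\hat f$ tends in distribution to $f_\tau$ with $\tau\sim\mu$. The acceptance region is closed, so the portmanteau theorem and~\eqref{eq:pinch} give
\[
\limsup_n\beta_n^R(\omega_n)\le\mu\{\tau:\KL{f_\tau}{f_\varrho}\le\ell R'\}\le\mu\bigl(B_{R'+(\log v)/\ell}\bigr).
\]
As $\ell\to\infty$ and $R'\downarrow R$, the right side tends to $\mu(B_R)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:array}]
Write $\omega_n=\Ex[\sigma_n^{\otimes m}]$, where $\sigma_n$ is a random state on $(\CC^d)^{\otimes n}$. The state $\Omega_n=\Ex[\sigma_n^{\otimes N}]$ has $N$ rows and $n$ columns. Pass to a subsequence along which $(\Omega_n)$ has a limit law $\nu$, and let $\xi\sim\nu$. Any $m$ distinct rows of $\Omega_n$ are in the state $\omega_n$, so (i) follows from the uniqueness of limit laws.

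For (ii), note that each $\Omega_n^{(t)}$ is fully separable across the rows, and hence so is its limit $\Omega^{(t)}=\int\xi^{\otimes t}\,d\nu$. Let $W$ be a Hermitian operator on $(\CC^d)^{\otimes N}$ with nonnegative expectation in every fully separable state. Fix a measurement on $\CC^d$ whose elements span the Hermitian matrices, and let $\{F_z\}$ be its $N$-fold tensor product. We can write $W=\sum_zc_zF_z$ with real $c_z$. Define
\[
M_t=\sum_{z_1,\dots,z_t\,:\ c_{z_1}+\dots+c_{z_t}<0}F_{z_1}\otimes\dots\otimes F_{z_t}.
\]
Each summand is a product across the rows of positive semidefinite operators. Conditioning $\Omega^{(t+1)}$ on such an outcome in its first $t$ columns therefore leaves the last column fully separable. Hence
\[
0\le\tr\bigl((M_t\otimes W)\,\Omega^{(t+1)}\bigr)=\int\tr(M_t\xi^{\otimes t})\,\tr(W\xi)\,d\nu(\xi).
\]
When $\xi^{\otimes t}$ is measured, the numbers $c_{z_i}$ are i.i.d.\ with mean $\tr(W\xi)$. So $\tr(M_t\xi^{\otimes t})$ tends to $1$ if this mean is negative, and to $0$ if it is positive. Dominated convergence yields $\int\min\{\tr(W\xi),0\}\,d\nu\ge0$, that is, $\tr(W\xi)\ge0$ almost surely. The fully separable states form a closed convex set, which is cut out of the set of states by countably many such inequalities. This proves (ii).
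\end{proof}

\subsection{More than two parties}\label{sec:many}

Let $\varrho$ be any $m$-party state, $m\ge2$. For $N\ge m$, let $h_N(\varrho)$ be the maximum, over fully separable $N$-party states $\xi$, of the fraction of $m$-tuples $s$ of distinct parties with $\xi_s=\varrho$. Deleting a random party shows that $h_N(\varrho)$ is nonincreasing in $N$. Let $h(\varrho)$ be its limit.

\begin{theorem}\label{thm:many}
Every $m$-party state $\varrho$ satisfies $\delta_\infty(\varrho)=1-h(\varrho)$.
\end{theorem}
\begin{proof}
Let $\xi$ attain $h_N(\varrho)$. Proposition~\ref{prop:sample}, applied to $\xi^{\otimes n}$, gives an i.i.d.\ mixture
\[
\omega\ge\frac{N(N-1)\cdots(N-m+1)}{N^m}\,h_N(\varrho)\,\varrho^{\otimes n}.
\]
Letting $N\to\infty$ shows that $\delta(\varrho^{\otimes n})\le1-h(\varrho)$ for every $n$.

Conversely, let $\omega_n$ be an i.i.d.\ mixture nearest to $\varrho^{\otimes n}$, and pass to a subsequence with a limit law $\mu$. We have $\delta(\varrho^{\otimes n})\ge1-e^{-nR}-\beta_n^R(\omega_n)$, so Lemma~\ref{lem:test} gives $\delta_\infty(\varrho)\ge1-\mu(B_R)$ for all $R>0$. Letting $R\downarrow0$ gives $\delta_\infty(\varrho)\ge1-\mu(\{\varrho\})$. For the random state $\xi$ of Lemma~\ref{lem:array}, the expected fraction of tuples with $\xi_s=\varrho$ is $\mu(\{\varrho\})$. Hence $\mu(\{\varrho\})\le h_N(\varrho)$ for every $N$.
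\end{proof}

\begin{remark}
This also settles the case of a two-party state $\varrho$ that is not exchangeable. Let $k$ be the supremum of the number of parties in a fully separable state in which every pair has marginal $\varrho$ in one of its two orders. At most one order can work, so Tur\'an's theorem gives $h(\varrho)\le\frac12(1-1/k)$. Equality follows by decomposing such a state into products and repeating each factor many times. Thus $\delta_\infty(\varrho)=\frac12+\frac1{2k}$.
\end{remark}

For $m\ge3$ the possible limits are much more varied, already for distributions. Given an $m$-uniform hypergraph $G$, let $\lambda(G)$ be the largest probability that $m$ i.i.d.\ random vertices form an edge; this is $m!$ times the Lagrangian of $G$. For $r>m$, let $K_r^m$ be the complete $m$-uniform hypergraph on $r$ vertices. Its \emph{Tur\'an density} $\pi(K_r^m)$ is the limit, as $N\to\infty$, of the largest edge density of a $K_r^m$-free hypergraph on $N$ vertices.

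\begin{theorem}\label{thm:turan}
Let $r>m\ge2$.
\begin{enumerate}
\item[(i)] For every finite $m$-uniform hypergraph $G$ with at least one edge, some exchangeable distribution $p$ on $m$-tuples over a finite alphabet has $\delta_\infty(p)=1-\lambda(G)$.
\item[(ii)] The infimum of $\delta_\infty(p)$, over exchangeable distributions on $m$-tuples over finite alphabets that have no exchangeable extension to length $r$, equals $1-\pi(K_r^m)$.
\end{enumerate}
\end{theorem}

In particular, Tur\'an's conjectured value $\pi(K_4^3)=\frac59$ is equivalent to the infimum in (ii) being $\frac49$ for $m=3$ and $r=4$.

To turn $G$ into a distribution, we must make all its edges look alike without increasing $\lambda$. We use a theorem of Hodkinson and Otto~\cite[Theorem 9]{HO03}; see also~\cite[Theorem 1.12]{SS17}. Call a set of elements of a relational structure \emph{linked} if every two of them occur together in some tuple of a relation.

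\begin{theorem}[Hodkinson--Otto]\label{thm:ho}
Every finite structure $A$ in a finite relational language is an induced substructure of a finite structure $B$ such that every isomorphism between induced substructures of $A$ extends to an automorphism of $B$, and every linked subset of $B$ is carried into $A$ by some automorphism of $B$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:turan}]
Regard $G$ as a structure whose one relation consists of all orderings of its edges, and take $B$ from Theorem~\ref{thm:ho}. Every bijection between two edges is an isomorphism of induced substructures. So all ordered edges of $G$ lie in a single orbit $O\subseteq B^m$ of $\operatorname{Aut}(B)$. This orbit is closed under permuting coordinates, consists of tuples with distinct entries, and is contained in the relation of $B$. It therefore defines an $m$-uniform hypergraph $G'$ on $B$, invariant under $\operatorname{Aut}(B)$, whose restriction to $V(G)$ is $G$. Let $p$ be uniform on $O$.

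We claim that $\lambda(G')\le\lambda(G)$. As in~\cite{FR84}, take an optimal vertex distribution for $G'$ with minimal support. If two vertices of the support lay in no common edge, the objective would be affine under moving mass between them, and we could shrink the support. So the support is linked, and an automorphism carries it into $V(G)$, proving the claim. Using the indicator of $O$ as a test now gives
\[
\delta_\infty(p)\ge\delta(p)\ge1-\lambda(G')\ge1-\lambda(G).
\]

For the reverse inequality, fix $N\ge m$. By sampling from an optimal distribution for $G$, we can choose $v_1,\dots,v_N\in V(G)$ so that at least a $\lambda(G)$ fraction of the $m$-tuples of distinct indices give edges. Let $\xi$ be the law of $(gv_1,\dots,gv_N)$ for a uniformly random $g\in\operatorname{Aut}(B)$. Each of those tuples has marginal $p$. Thus $h(p)\ge\lambda(G)$, and Theorem~\ref{thm:many} proves (i).

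If this $p$ has an exchangeable extension to length $r$, then any point in the support of the extension spans a copy of $K_r^m$ in $G'$. Its vertex set is linked, so $G$ contains $K_r^m$ too. Now let $G$ be an extremal $K_r^m$-free hypergraph on $N$ vertices. Then $p$ has no such extension, and the uniform distribution on vertices shows that $\lambda(G)\ge\pi(K_r^m)-o(1)$ as $N\to\infty$. So the infimum in (ii) is at most $1-\pi(K_r^m)$.

Finally, let $p$ be any exchangeable distribution with no exchangeable extension to length $r$, and let $\xi$ be a fully separable $N$-party state. The $m$-sets of parties with marginal $p$ form a hypergraph. If it contained $K_r^m$, then symmetrizing those $r$ parties and measuring them in the standard basis would extend $p$. Hence $h(p)\le\pi(K_r^m)$, and Theorem~\ref{thm:many} completes the proof of (ii).
\end{proof}

\end{document}
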